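# Sharp rates of minimization of empirical error over perceptron networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minimization of empirical error over networks with $n$ Heaviside perceptrons is studied for samples of size $m>n$ with distinct inputs and arbitrary outputs in $[-1,1]$. No smoothness and no bound on variation is assumed. For every set of $m=2^{d-o(d)}$ inputs in $\{0,1\}^d$, the least mean square error for the worst outputs is shown to be $2^{-(2+o(1))nd^2/(m-n)}$, provided that $nd/m\to\infty$ and $m-n=2^{d-o(d)}$. On the whole cube, the first condition can be weakened to $nd^2/m\to\infty$. Upper bounds with a smaller exponent are proved for all large sets of Boolean inputs in any dimension. They are also proved for inputs in general position, when the dimension is large but at most a small power of $m$. One of the tools is an extension of Odlyzko's theorem on spans of random vectors from the cube to arbitrary sets of Boolean vectors.

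## 1 Introduction

A network learns from a sample by making its empirical error small. With as many hidden perceptrons as there are data, this error can be made zero [6]. In practice the number $n$ of units is smaller than the size $m$ of the sample, and so one needs to know how fast the least error decreases as $n$ goes to $m$.

Kůrková [9] bounded this error in terms of the variation with respect to half-spaces of a function interpolating the data. She also pointed out that samples on the Boolean cube $\{0,1\}^d$ can force the variation to be exponentially large. Estimates in terms of variation go back to Barron [2] and were sharpened in [12], [17]. They decrease only as a power of $n$. Other work concerns exact fitting. For inputs in general position, about $m/d$ Heaviside units realize any binary outputs [3], and $O(m/d)$ rectified linear units realize any real outputs [4]. Boolean functions computable by threshold networks were counted in [1]. These results do not give the least error of $n$ Heaviside units on real outputs.

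Here we determine the exponent of this error. Let $E_n(U)$ be the least empirical error of $n$ units for the worst outputs in $[-1,1]$ on a set $U$ of $m$ inputs. We prove that for any sets $U\subseteq\{0,1\}^d$ with $\log_2 m\sim d$,
$$\log_2\frac1{E_n(U)}\sim\frac{2nd^2}{m-n}\qquad(d\to\infty),\tag{1}$$
whenever $nd/m\to\infty$ and $\log_2(m-n)\sim d$. For the whole cube, $nd^2/m\to\infty$ can replace the first condition. For example, $m/2$ units fit every such sample with error at most $2^{-(2-o(1))d^2}$, however large its variation is. The constant $2$ cannot be improved.

In Section 2 we bound the error from below by counting. The upper bounds need two tools. In Section 3 we show that in any large set of $m$ Boolean vectors, almost all subsets of slightly fewer than $\log_2m$ points are cut out by hyperplanes. In Section 4 we show that after a random function is added to the outputs, some of them are very accurately approximated by sums of the others. Section 5 turns these facts into networks.

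## 2 Worst-case empirical error

We write $\log$ for $\log_2$, $|X|$ for the cardinality of $X$, and $\chi_B$ for the characteristic function of $B$. Let $z=\{(u_i,v_i):i=1,\dots,m\}\subset\mathbb R^d\times\mathbb R$ be a sample with distinct inputs, and let $U=\{u_1,\dots,u_m\}$. We regard the outputs as a function $v:U\to\mathbb R$. The *empirical error* is
$$\mathcal E_z(f)=\frac1m\sum_{i=1}^m(f(u_i)-v_i)^2 .$$

Let $\vartheta(t)=1$ for $t\ge0$ and $\vartheta(t)=0$ otherwise. By $H_d(U)$ we denote the set of *Heaviside perceptrons* on $U$, i.e., of the functions $\vartheta(A(u))$ with $A$ affine. The set of linear combinations of at most $n$ of them is $span_nH_d(U)$. The *worst-case empirical error* is
$$E_n(U)=\sup_{\|v\|_{\sup}\le1}\ \inf_{f\in span_nH_d(U)}\mathcal E_z(f).$$

Clearly $E_n(U)\le1$, and $E_m(U)=0$ by Ito's theorem [6]. On a finite set, each Heaviside perceptron is a limit of perceptrons with any given sigmoidal activation function. So all our upper bounds hold for every sigmoidal.

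**Proposition 2.1** *For every $U\subset\mathbb R^d$ with $m$ points and every $n<m$,*
$$E_n(U)\ge\tfrac19\,(6m^d)^{-2n/(m-n)}.$$
*If the outputs are independent and uniform in $[-1,1]$, then with probability at least $1-2^{n-m}$ the least empirical error exceeds one quarter of this bound.*

**Proof.** By the Schläfli–Cover bound [5], $|H_d(U)|\le2\sum_{i=0}^d\binom{m-1}i\le2m^d$. Thus $span_nH_d(U)$ is covered by $(2m^d)^n$ subspaces of $\mathbb R^m$ of dimension $n$.

Put $k=m-n$. The points of $[-1,1]^m$ within Euclidean distance $\sqrt{m\rho}$ of one such subspace lie in the product of an $n$-ball of radius $\sqrt m$ and a $k$-ball of radius $\sqrt{m\rho}$. The unit $j$-ball has volume at most $(2\pi e/j)^{j/2}$, and $(m/n)^n(m/k)^k\le2^m$. So these points fill a fraction at most $(\pi e)^{m/2}\rho^{k/2}\le3^m\rho^{k/2}$ of $[-1,1]^m$.

Hence the least error is at most $\rho$ with probability at most $(6m^d)^n(9\rho)^{k/2}$. Both statements follow. □

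## 3 Affine hulls of random Boolean inputs

We call $B\subseteq X\subset\mathbb R^d$ *isolated in $X$* if $B$ is affinely independent and its affine hull contains no other point of $X$. For finite $X$, there is then an affine function whose zeros in $X$ are exactly the points of $B$. Singletons are isolated.

Odlyzko [13] proved that up to $d-o(d)$ random points of $\{0,1\}^d$ are isolated in the cube with high probability. Zuev [21] deduced that the cube has $2^{d^2-o(d^2)}$ half-spaces; see [7], [19] for refinements. We need such a result for points drawn from an arbitrary subset of the cube, where the coordinates are not independent.

The next lemma replaces independence. Inequalities like (i), and their proof one coordinate at a time, appear in Kane and Tao [8].

**Lemma 3.1** *Let $q$ be an odd prime. Call a pair $(r,\kappa)$ good if for all $d$, all $X\subseteq\{0,1\}^d$, all nonzero $k_1,\dots,k_r\in\mathbb F_q$ and all $y\in\mathbb F_q^d$, the equation $\sum_jk_jx_j=y$ has at most $|X|^{r-\kappa}$ solutions in $X^r$. Then*

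*(i) $(3,1+\beta)$ is good for some $\beta\in(0,1]$;*

*(ii) $(r,\log q-1)$ is good for some $r\ge3$.*

**Proof.** Let $\mathrm{Ent}$ denote entropy, taken with natural logarithms. Consider a random vector $\xi\in\{0,1\}^r$ supported on a set $\Sigma=\{\xi:\sum_jk_j\xi_j=a\}$, where $a\in\mathbb F_q$. Put
$$\bar h=\frac1r\sum_j\mathrm{Ent}(\xi_j),\qquad T=r\bar h-\mathrm{Ent}(\xi).$$

It suffices to show that $T\ge\kappa\bar h$ for all such $\xi$, with $\kappa\le r$. Indeed, let $(x_1,\dots,x_r)$ be a uniformly random solution. Reveal the $d$ coordinates one at a time, in all $r$ vectors at once. Apply the inequality $\mathrm{Ent}(\xi)\le(1-\kappa/r)\sum_j\mathrm{Ent}(\xi_j)$ to each coordinate, conditionally on the earlier ones. By the chain rule, and since conditioning reduces entropy,
$$\mathrm{Ent}(x_1,\dots,x_r)\le(1-\kappa/r)\sum_j\mathrm{Ent}(x_j)\le(r-\kappa)\ln|X|.$$

Replacing some $\xi_j$ by $1-\xi_j$, we may assume that $p_j=\Pr(\xi_j=1)\le1/2$. Let $S=\sum_jp_j$. The case $S=0$ is trivial. For $S>0$, concavity gives
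$$\bar h\le\min\{\ln2,\ (S/r)\ln(er/S)\}.\tag{2}$$
The number $T$ is the relative entropy of the law of $\xi$ with respect to the product $\Pi$ of its marginals.

First let $S\le e^{-20}$. Then $\Pr(\xi=0)>0$, so $0\in\Sigma$ and $\Sigma$ contains no vector of Hamming weight $|\xi|=1$. Let $G(\xi)=\frac12|\xi|\ln(1/S)$ for $|\xi|\ge2$, and $G(\xi)=0$ otherwise. As $\Pi(|\xi|=i)\le S^i/i!$, we have
$$\mathbb E_\Pi e^G\le1+\sum_{i\ge2}S^{i/2}/i!\le1+S.$$
The variational inequality for relative entropy gives
$$T\ge\mathbb EG-\ln\mathbb E_\Pi e^G\ge\tfrac12S\ln(1/S)-S\ge0.45\,S\ln(1/S).$$
By (2), $T/\bar h\ge0.45\,r/(1+\ln(er)/20)$. This exceeds $1.2$ for $r=3$ and tends to infinity with $r$. From now on let $S\ge e^{-20}$.

(i) Any two of $\xi_1,\xi_2,\xi_3$ determine the third. So $T\ge\mathrm{Ent}(\xi_j)$ for each $j$, with equality only if the other two variables are independent. Thus $T\ge\bar h$, and equality would force $\xi_1,\xi_2$ to be independent and nonconstant. Then $k_1\xi_1+k_2\xi_2$ would take at least three values, because $q$ is odd. But it equals $a-k_3\xi_3$, which takes at most two.

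Hence $T/\bar h>1$. This ratio is continuous on the compact set of laws under consideration, so its minimum exceeds $1$.

(ii) Let $\kappa=\log q-1$. For a $q$-th root of unity $\omega\ne1$ we have $|1-p_j+p_j\omega|^2\le1-8p_j/q^2$. Fourier inversion on $\mathbb F_q$ therefore gives
$$T\ge-\ln\Pi(\Sigma)\ge\Psi(S):=-\ln\Big(\frac1q+\frac{q-1}q\,e^{-4S/q^2}\Big).$$
The function $\Psi$ is positive and increases to $\ln q$. Choose $S_0$ with $\Psi(S_0)\ge\ln(q/2)=\kappa\ln2$. For $S\ge S_0$ we get $T\ge\kappa\bar h$. For $e^{-20}\le S\le S_0$ we have $T\ge\Psi(e^{-20})$, while by (2), $\bar h\to0$ uniformly as $r\to\infty$. So every sufficiently large $r$ works. □

**Theorem 3.2** *For every $\varepsilon\in(0,1)$ there are $c>0$ and $m_0$ with the following property. Let $m\ge m_0$, let $d$ be arbitrary, and let $Y\subseteq X\subseteq\{0,1\}^d$ satisfy $|X|\le m$ and $|Y|\ge m^{1-c}$. Then for each $t\le(1-\varepsilon)\log m$, all but a fraction $m^{-c}$ of the $t$-element subsets of $Y$ are isolated in $X$.*

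**Proof.** Choose a prime $q$ with $\varepsilon\log q\ge4$. Take $\beta$ and $r$ from Lemma 3.1, and put $c=\min(\varepsilon,\beta)/4$. Draw $x_1,\dots,x_t$ independently and uniformly from $Y$.

Say that a nonzero vector $k\in\mathbb F_q^{t+1}$ *occurs* if $\sum_{j=0}^tk_j=0$ and $\sum_{j=0}^tk_jx_j=0$ for some $x_0\in X$. We disregard those $k$ whose only nonzero entries are $k_0$ and one other.

Suppose that no remaining $k$ occurs. An affine dependence among integer points can be written with coprime integer coefficients, and it stays nonzero modulo $q$. So $x_1,\dots,x_t$ are affinely independent. If $x_0\in X$ lies in their affine hull, the resulting $k$ must be a disregarded one, which forces $x_0=x_j$ for some $j$. Thus the points are distinct and form an isolated set.

Consider the vectors $k$ with at least $r$ nonzero entries among $k_1,\dots,k_t$. Fix $x_0$ and all sample points except $r$ with nonzero coefficients, and apply Lemma 3.1(ii) to $Y$. Some such $k$ occurs with probability at most
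$$q^{t+1}\,m\,|Y|^{1-\log q}\le q\,m^{2-(\varepsilon-c)\log q}\le q/m.$$

There are at most $q(qt)^r$ other vectors $k$. If $k_0=0$, one sample point is determined by the others, so $k$ occurs with probability at most $1/|Y|\le m^{-2c}$. If $k_0\ne0$, fix all sample points except two with nonzero coefficients. By Lemma 3.1(i) applied to $X$, the vector $k$ occurs with probability at most $m^{2-\beta}/|Y|^2\le m^{-2c}$.

For large $m$ the total is at most $m^{-c}$. Conditioning on the points being distinct only increases the probability of success. □

## 4 Approximation of outputs by sums of other outputs

Adding noise before quantization and subtracting it afterwards is known as dithering [20]. We combine it with the fact that sums of random numbers approximate a target with exponential accuracy [10], which was used for pruning of networks in [14]. We must also control how often each summand is used. For this we use a coupling in the spirit of Wyner's soft covering argument [18].

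Fix $\varepsilon\in(0,1/4]$ and $\alpha\in(0,1/100]$. Let $m$ and $t$ be integers, sufficiently large in terms of $\varepsilon$ and $\alpha$, with $t\le m^\alpha$. Let $0<\theta\le1-m^{-\alpha}$, and put
$$s=\Big\lfloor\frac{(1-\varepsilon)t\theta}{1-\theta}\Big\rfloor,\qquad\eta=m^{-(1-4\alpha)(s-1)}.\tag{3}$$
Assume that $s\ge1$. Then $\theta\ge1/(t+1)$ and $s\le m^{2\alpha}$. A *dither* is a random variable which has the normal law $N(0,1)$ with probability $\theta$, and the law $\nu=N(0,s+\eta^2)$ otherwise.

Let $Y$ be a set with $L$ elements, where $m^{1-\alpha}\le L\le m$. Let $\mathcal A$ be a family of subsets of $Y$ containing all singletons. For $\phi:Y\to\mathbb R$, let $cost(\phi)$ be the least number of terms in a sum $\sum_Bw_B\chi_B$ with $B\in\mathcal A$ such that
$$\Big\|\phi-\sum_Bw_B\chi_B\Big\|_{\sup}\le m\eta,\qquad\sum_B|w_B|\le m^2\|\phi\|_{\sup}.$$
Using singletons, we see that $cost(\phi)\le L$.

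**Proposition 4.1** *In this setting, suppose that for each $1\le j\le t$, the family $\mathcal A$ contains all but a fraction $p$ of the $j$-element subsets of $Y$. Let $\gamma(y)$, $y\in Y$, be independent dithers. Then for every $v:Y\to\mathbb R$ with $\|v\|_{\sup}\le1/m$,*
$$\mathbb E\,cost(v+\gamma)\le\theta L\big(1+tp+te^{-\varepsilon^2t/10}\big)+Lm^{-1/4}.$$

**Proof.** Call a point a *pivot* if its dither was drawn from $N(0,1)$, and a *target* otherwise. Given these roles, Pinsker's inequality bounds the total variation distance between the laws of $v+\gamma$ and $\gamma$ by $\|v\|_2/2\le m^{-1/2}$. So at the price of $Lm^{-1/2}$ we may assume $v=0$.

Let $N$ be the number of pivots and $K=L-N$. By Chebyshev's inequality, at the price of $Lm^{-1/3}$ we may restrict ourselves to the event $|N-\theta L|\le L^{3/4}$. On this event, $P=\lfloor N/s\rfloor$ equals $(1+o(1))\theta L/s$, and $K=(1+o(1))(1-\theta)L$. Hence
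$$P\ge m^{1-4\alpha},\qquad K/P\le(1-\varepsilon/2)t.$$
Choose uniformly at random $s$ disjoint pools of $P$ pivots each. A *selection* is a set $S$ consisting of one pivot from each pool.

Given the values of $\gamma$ at the pivots, let $\mu$ be the density of
$$\sum_{x\in S}\gamma(x)+\eta\xi,\tag{4}$$
where $S$ is a uniformly random selection and $\xi$ is an independent standard normal variable. Averaging over the pivot values gives $\mathbb E\mu=\nu$. We show that $\mu$ is close to $\nu$.

Two independent selections share a binomial number $i$ of pivots, with parameters $s$ and $1/P$. Given $i$, the two variables (4), formed with independent $\xi$'s, are jointly normal with correlation $\rho=i/(s+\eta^2)$. Let $\varphi_\rho$ be their joint density, and let $\tilde\nu$ be the density of $N(0,2(s+\eta^2))$. A Gaussian integration gives
$$I(\rho):=\int\frac{\varphi_\rho(y,y)}{\tilde\nu(y)}\,dy=\frac2{\sqrt{(1-\rho)(3-\rho)}}.$$
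This is at most $\sqrt{2(s+1)}$ for $i<s$, and at most $\sqrt{2(s+1)}/\eta$ for $i=s$. By the Cauchy–Schwarz inequality,
$$(\mathbb E\|\mu-\nu\|_1)^2\le\mathbb E\int\frac{(\mu-\nu)^2}{\tilde\nu}=\mathbb EI(\rho)-I(0)\le\sqrt{2(s+1)}\Big(\frac sP+\frac{P^{-s}}\eta\Big)\le m^{-2/3}.$$

Conditionally on the pivot values, and independently for each target $y$, couple $\gamma(y)$ optimally with a variable (4) built from a pair $(S_y,\xi_y)$. The selections $S_y$ are then independent and uniform. Call $y$ *bad* if the two coupled variables differ or if $|\xi_y|>m$. The expected number of bad targets is at most $2Lm^{-1/3}$.

For each pivot $x$, put $B_x=\{x\}\cup\{y:x\in S_y\}$. The function
$$\sum_x\gamma(x)\chi_{B_x}$$
equals $\gamma$ at all pivots and is within $m\eta$ of $\gamma$ at all targets that are not bad. Correct it at each bad target by a singleton, and split each $B_x\notin\mathcal A$ into singletons. The sum of the absolute values of all coefficients is at most $(2s+2)L\|\gamma\|_{\sup}\le m^2\|\gamma\|_{\sup}$.

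It remains to count the terms added by splitting. The joint law of the sets $B_x$ is invariant under permutations of $Y$. So the sets of size at most $t$ add at most $tp\,\theta L$ terms on average.

For a pivot $x$ in a pool, $Z=|B_x|-1$ is binomial with parameters $K$ and $1/P$. Let $Z'$ be binomial with parameters $K-1$ and $1/P$. By Chernoff's bound,
$$\mathbb E[Z;\,Z\ge t]=\frac KP\Pr(Z'\ge t-1)\le t\exp\Big(-\frac{(\varepsilon t/2-1)^2}{2t}\Big)\le te^{-\varepsilon^2t/10}.$$
As $\mathbb EN=\theta L$, adding these contributions proves the claim. □

## 5 Rates of minimization of empirical error

A separate dither at every input would cost $m$ units. We therefore split the inputs into layers and let all layers share one inexpensive random function. In each proof below, it is enough to treat small $\varepsilon$ and to obtain the bound with $O(\varepsilon)$ in place of $\varepsilon$.

We begin with a construction that spends two units on each isolated set. A set $U\subset\mathbb R^d$ is in *general position* if any $d+1$ of its points are affinely independent.

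**Theorem 5.1** *For every $\varepsilon\in(0,1)$ there are $\delta>0$, $d_0$ and $m_0$ such that for every $U\subset\mathbb R^d$ with $m\ge m_0$ points and every $1\le n\le m$:*

*(i) if $U$ is in general position and $d_0\le d\le m^\delta$, then $E_n(U)\le m^{\,8-(2-\varepsilon)nd/(2m-n)}$;*

*(ii) if $U\subseteq\{0,1\}^d$, with $d$ arbitrary, then $E_n(U)\le m^{\,8-(2-\varepsilon)n\log m/(2m-n)}$.*

**Proof.** Take $c$ from Theorem 3.2. Put $\alpha=\min(c,\varepsilon)/100$, $\delta=\alpha/4$ and $\theta=(1-\varepsilon)n/(2m)$. Let $t=d$ and $p=0$ in case (i). Let $t=\lfloor(1-\varepsilon)\log m\rfloor$ and $p=m^{-c}$ in case (ii).

By (3), $s+1\ge(1-O(\varepsilon))tn/(2m-n)$. So it suffices to prove $E_n(U)\le m^{6-2(1-4\alpha)s}$. This is trivial for $s=0$. Let $s\ge1$, so that $n\ge m/t\ge m^{1-\delta}$.

Order $U$ by a linear functional that is injective on it. Cut $U$ into consecutive blocks of $b=\lceil m^{\alpha/2}\rceil$ points, the last one possibly shorter. The functions constant on blocks are spanned by $\lceil m/b\rceil=o(n)$ perceptrons. Let $\gamma$ be such a function, with independent dithers as its values on the blocks.

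The points occupying a given position in their blocks form a layer, and each layer has at least $m^{1-\alpha}$ points. Apply Proposition 4.1 to $v/m$ on each layer, with $\mathcal A$ the family of its subsets that are isolated in $U$. The hypothesis holds by general position in case (i), and by Theorem 3.2 in case (ii).

An isolated set $B$ satisfies $\chi_B=\vartheta(A)-\vartheta(A-\tau)$ on $U$, for a suitable affine $A$ and a small $\tau>0$. So the expected number of units, including those needed to subtract $\gamma$, is at most
$$o(n)+2\theta m\big(1+tp+te^{-\varepsilon^2t/10}\big)+2m^{3/4}\le n.$$
For some realization of $\gamma$, at most $n$ units thus approximate $v$ within $m^2\eta\le m^{3-(1-4\alpha)s}$ at every input. □

To reach the bound of Proposition 2.1, each isolated set must cost only one unit. The next proof arranges that the unwanted parts of all half-spaces can be cancelled together by few additional units.

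**Theorem 5.2** *For every $\varepsilon\in(0,1)$ there are $C,\delta>0$ such that for every $d$, every $U\subseteq\{0,1\}^d$ with $m$ points and every $n\le m-m^{1-\delta}$,*
$$E_n(U)\le2^{Cd}\cdot2^{-(2-\varepsilon)\,n\log^2m/(m-n)}.$$

**Proof.** Take $c$ from Theorem 3.2, and put $\alpha=\min(c,\varepsilon^2)/100$ and $\delta=\alpha/100$. Since $E_n(U)\le1$ and $\log m\le d$, by enlarging $C$ we may assume that $m$ is large, $d\le m^{2\delta}$ and $n\ge4m/\log m$. Put
$$t=\lfloor(1-\varepsilon)\log m\rfloor,\qquad p=m^{-c},\qquad\theta=n/m-3m^{-\alpha/5}.$$
Then $\theta/(1-\theta)=(1+o(1))n/(m-n)$, the assumptions of Section 4 hold, and $tp+te^{-\varepsilon^2t/10}\le m^{-\alpha}$.

*Columns.* Let $a=\lceil(\alpha/4)\log m\rceil$ and $b=2^a$. Split the coordinates into $D=\lceil d/a\rceil$ blocks of length at most $a$. A *$j$-fiber* is a maximal set of points of $U$ that agree on the first $j$ blocks. A *$j$-column* is a $j$-fiber with at most $b^2$ points that lies in a $(j-1)$-fiber with more than $b^2$ points.

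The columns partition $U$. Let $U_j$ be the union of the $j$-columns. At most $m/b^2$ of the $(j-1)$-fibers have more than $b^2$ points, and each of them splits into at most $b$ fibers. So there are at most $Dm/b$ columns in all.

Let $W$ be the space of functions on $U$ that are affine on each column. It is spanned by the characteristic functions of the columns and their products with single coordinates. Each of these functions is zero or is the characteristic function of a subcube, restricted to $U$. So $W$ is spanned by at most $(d+1)Dm/b\le m^{1-\alpha/5}$ perceptrons.

Order each column by a fixed linear functional $\lambda$ that is injective on the cube. Let $\psi_u$ be the characteristic function of the set consisting of $u$ and all later points of its column. If $u$ has a predecessor $u^-$ in its column, put $\Delta\phi(u)=\phi(u)-\phi(u^-)$. Otherwise put $\Delta\phi(u)=\phi(u)$; in this case $\psi_u\in W$. Every function $\phi$ on $U$ satisfies
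$$\phi=\sum_u\Delta\phi(u)\psi_u.$$

*One unit for each isolated set.* Let $X_j$ be the projection of $U$ to the first $j$ blocks. Let $B$ consist of points from distinct $j$-columns, and suppose that the projection of $B$ is isolated in $X_j$.

Choose an affine function $A_B$ of the first $j$ blocks whose zeros in $U$ are exactly the columns meeting $B$. By affine independence, some affine function $A_B'$ of the first $j$ blocks agrees with $\lambda$ on $B$. For small $\tau>0$, we have on $U$
$$\vartheta\big(A_B+\tau(\lambda-A_B')\big)=\chi_{\{A_B>0\}}+\sum_{u\in B}\psi_u.\tag{5}$$
The first term on the right is constant on every $i$-column with $i\ge j$.

*Approximation on $U_j$.* Group the points $u\in U_j$ that have a predecessor into *layers*. Two points belong to the same layer if they have the same position in their columns and the same Hamming distance $h$ from their predecessors. The points of a layer lie in distinct columns.

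Call a layer *small* if it has fewer than $m^{1-\alpha}$ points. Over all $j$, the small layers contain at most $Db^2d\,m^{1-\alpha}\le m^{1-\alpha/5}$ points.

Let $|\phi|\le1/(2m)$ on $U_j$. Define a random function $\Gamma\in W$, vanishing outside $U_j$, by $\Gamma(u)=\sigma_Q\,\xi_Q\cdot u$ on each $j$-column $Q$. Here $\xi_Q$ is standard normal in $\mathbb R^d$, and $\sigma_Q$ equals $1$ with probability $\theta$ and $\sqrt{s+\eta^2}$ otherwise. All these variables are independent.

On a layer, the values of $\Delta\Gamma/\sqrt h$ are independent dithers, and $|\Delta\phi/\sqrt h|\le1/m$. Apply Proposition 4.1 on each layer that is not small, with $\mathcal A$ the family of its subsets whose projections are isolated in $X_j$. Theorem 3.2 supplies the hypothesis. On small layers use singletons.

This gives a sum $\sum_Bw_B\chi_B$ that is within $\sqrt d\,m\eta$ of $\Delta(\phi+\Gamma)$ on all layers of $U_j$. Apart from the small layers, its expected number of terms is at most $(\theta+2m^{-\alpha})|U_j|$.

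With probability at least $1-1/m$, all entries of all $\xi_Q$ have absolute value at most $\sqrt m$. Conditioning on this event increases the expected number of terms by at most $2$. Fix a realization in this event with at most the conditional mean number of terms. Then $|\Delta(\phi+\Gamma)|\le m$. As there are at most $m$ layers, $\sum_B|w_B|\le m^4$.

Now form the combination of the perceptrons (5) with coefficients $w_B$, and modify it by three elements of $W$:

- subtract the function equal to $\sum_Bw_B\chi_{\{A_B>0\}}$ on $U_j\cup\dots\cup U_D$ and to zero elsewhere;
- add $(\phi+\Gamma)(u)\psi_u$ for the first point $u$ of each $j$-column;
- subtract $\Gamma$.

Since $b^2\sqrt d\le m$, the resulting function $f_j$ satisfies
$$f_j=0\ \text{ on }U_i\ (i>j),\qquad|\phi-f_j|\le m^2\eta\ \text{ on }U_j,\qquad|f_j|\le m^4\ \text{ on }U_i\ (i<j).$$

*Assembling the network.* Start with the residual $v$ and treat $j=D,D-1,\dots,1$ in turn. If the residual is bounded by $M$ on $U_1\cup\dots\cup U_j$, let $\phi$ be the residual divided by $2mM$, and subtract $2mMf_j$. This leaves the sets already treated unchanged. The new residual is at most $2m^3\eta M$ on $U_j$, and at most $m^6M$ on the remaining sets.

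The total number of units, counting those that span $W$ once, is at most
$$2m^{1-\alpha/5}+(\theta+2m^{-\alpha})m+2D\le n.$$
The final residual is at most $2m^{6D+3}\eta$ at every input. Here $m^D\le m\,2^{4d/\alpha}$ and $m\le2^d$, while (3) gives
$$\log(1/\eta)\ge(1-O(\varepsilon))\,\frac{n\log^2m}{m-n}-2\log m.$$
Squaring the bound on the residual completes the proof. □

On the whole cube, the factor $2^{Cd}$ can be replaced by a constant, which matters when $n$ is below $m/d$. The proof uses Lupanov's partition of the cube into spheres and his method of grouping equal parts of a truth table [11].

**Theorem 5.3** *For every $\varepsilon\in(0,1)$ there is $C$ such that for all $d$ and all $n\le m=2^d$,*
$$E_n(\{0,1\}^d)\le C\,2^{-(2-\varepsilon)nd^2/m}.$$

**Proof.** We may assume that $d$ is large. Put $d'=d-\lceil3\log d\rceil$. A *flat* is the intersection of a cube with an affine subspace. Products of flats are flats.

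If $a$ is a power of two, then $\{0,1\}^a$ is a disjoint union of $2^a/a$ Hamming spheres of radius one. To see this, index the coordinates by the vectors $i\in\mathbb F_2^{\log a}$ and take as centers the points $y$ with $\sum_iy_i\,i=0$. Every subset of such a sphere is a flat.

*(a) Every $T\subseteq\{0,1\}^{d'}$ is a disjoint union of $O(2^{d'}/d^2)$ flats.* Write points as $(y,x)\in\{0,1\}^a\times\{0,1\}^l$, where $a\in(d'/10,d'/5]$ is a power of two. Fix a sphere $\Sigma$, and give $x$ the color $\{y\in\Sigma:(y,x)\in T\}$.

By Sauer's lemma [15], a subset of $\{0,1\}^l$ with more than $\sum_{i<k}\binom li$ points takes all $2^k$ patterns on some $k$ coordinates. For $k=\lfloor l/10\rfloor$, this applies to any $2^{l/2}$ points. Choose $k$ points whose patterns are the $k$ unit vectors. They form a flat, since a Boolean affine combination of them has coefficients in $\{0,1\}$.

Removing such flats repeatedly, we split all color classes into at most $2^l/k+2^{a+l/2}$ flats in total. Taking their products with their colors and summing over the spheres gives (a).

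*(b) A uniformly random $T\subseteq\{0,1\}^{d'}$ is a disjoint union of at most $(1+O(\varepsilon))2^{d'}/d^2$ flats on average.* Let $F$ be a random subset of $\{0,1\}^l$ whose law is invariant under all permutations of the points. Cut $F$ at random into groups of $t\le(1-\varepsilon)l$ points, the last one possibly smaller. Split each group that is not a flat into singletons. By Theorem 3.2, for large $l$ the expected number of flats is at most
$$(1/t+2^{-cl})\,\mathbb E|F|+1.\tag{6}$$

Write points as $(y,y',x)$, with parts of lengths $a,a',l$. Here $a\in[d^{2/3},2d^{2/3})$ is a power of two and $a'=\lceil(1+\varepsilon)a\rceil$. Put $t=\lfloor(1-\varepsilon)l\rfloor$ and $t'=\lfloor t/a'\rfloor$.

Fix a sphere $\Sigma$. For each $x$ independently, color the points $y'$ by the sets $\{y\in\Sigma:(y,y',x)\in T\}$, and apply (6) to each color class with groups of size $t'$. On average this gives at most $(1+o(1))2^{a'}/t'$ pieces. Each piece is the product of a color and a flat of at most $t'$ points.

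There are at most $2^{a+a't'}=o(2^l)$ possible pieces. For each of them, the set of those $x$ that use it has a permutation invariant law. Apply (6) to these sets with groups of size $t$. Summing over the spheres, we obtain at most $(1+o(1))2^{d'}/(at't)$ flats on average. As $at't\ge(1-O(\varepsilon))d^2$, (b) follows.

*(c) The network.* Write inputs as $(x,\zeta)$ with $x\in\{0,1\}^{d'}$. The space $W$ of functions of $x$ alone is spanned by $2^{d'}\le m/d^3$ perceptrons. Let a flat $F$ be the zero set in $\{0,1\}^{d'}$ of an affine function $A$. For small $\tau>0$,
$$\vartheta\big(A(x)-\tau\,\mathrm{dist}(\zeta,\zeta_0)\big)=\chi_{\{A>0\}}+\chi_{F\times\{\zeta_0\}},$$
where the Hamming distance $\mathrm{dist}(\zeta,\zeta_0)$ is affine in $\zeta$. So modulo $W$, each flat in each layer $\zeta=\zeta_0$ costs one unit.

Let the values $\gamma(x)$ be independent and uniform in $[0,1)$, so that $\gamma\in W$. Expand $(v+1)/2+\gamma=\sum_{j\ge0}2^{-j}\beta_j$ in binary. On each layer, every digit $\beta_j$ with $j\ge1$ is a uniformly random Boolean function. Represent $\beta_0$ by (a), and $\beta_1,\dots,\beta_R$ by (b).

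For some realization of $\gamma$, at most $\big(O(1)+(1+O(\varepsilon))R\big)m/d^2$ units then approximate $v$ within $2^{1-R}$. Take the largest $R\ge0$ for which this number is at most $n$. If there is none, then $nd^2/m=O(1)$ and the claim is trivial. □

Combining the upper bounds with Proposition 2.1, we obtain (1).

**Corollary 5.4** *Let $d\to\infty$. Let $U\subseteq\{0,1\}^d$ have $m$ points, and let $n<m$ satisfy $\log(m-n)\sim d$. Suppose that*

*(i) $nd/m\to\infty$, or*

*(ii) $U=\{0,1\}^d$ and $nd^2/m\to\infty$.*

*Then*
$$E_n(U)=2^{-(2+o(1))\,nd^2/(m-n)}.$$

**Proof.** By Proposition 2.1, $\log(1/E_n(U))\le\log9+2n(d^2+\log6)/(m-n)$.

For the opposite inequality, fix $\varepsilon$. We have $\log m\sim d$, and eventually $m-n\ge m^{1-\delta}$. In case (i), $Cd=o(nd^2/(m-n))$, so Theorem 5.2 suffices. In case (ii), use Theorem 5.3 when $n\le\varepsilon m$ and Theorem 5.2 otherwise. Finally let $\varepsilon\to0$. □

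## 6 Discussion

In the range of Corollary 5.4, the exponent of the worst-case error depends only on $n$, $m$ and $d$, and not on the position of the inputs in the cube. By Proposition 2.1, random outputs have the same exponent. Thus samples with exponentially large variation are, in this sense, no harder to fit than typical ones.

Formula (1) has a simple reading. Each hidden unit stores $d^2$ bits in its choice of a half-space. The real output weights remove $n$ of the $m$ dimensions, and the $nd^2$ bits are spent on the remaining $m-n$. The error is then Shannon's distortion $2^{-2R}$ [16] at the rate $R=nd^2/(m-n)$. For Boolean inputs with $d=o(\log^2m)$ and a fixed ratio $n/m\in(0,1)$, Theorem 5.2 shows that the exponent is asymptotically at least that of a full cube of the same size.

Several cases remain open. We have not found the exponent when $m-n\le m^{1-\delta}$ for a fixed $\delta>0$, nor the exact error when $nd^2/m$ stays bounded. For inputs in general position, with $d\to\infty$, $d=m^{o(1)}$, $n=o(m)$ and $nd/m\to\infty$, we know only that $\log(1/E_n(U))$ lies between $1-o(1)$ and $2+o(1)$ times $(nd/m)\log m$.

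All our networks approximate the outputs uniformly on the sample, so the constructions also give bounds for other loss functions. They prove existence and do not supply an efficient training algorithm. The lower bound is specific to Heaviside units.
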